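# The Number of Iterations of Gomory's Fractional Algorithm on Random Multidimensional Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random 0–1 knapsack problems with $n$ variables and a fixed number $m\ge2$ of constraints. The coefficients are uniform in $\{1,\dots,q\}$, where $q\ge n^2$, and the right-hand sides are uniform in a suitable interval, such as $[nq/5,nq/4]$. For large $n$, with probability as close to 1 as desired, Gomory's lexicographic fractional algorithm makes between $\gamma q/n$ and $qn^C$ cuts, for suitable positive constants $\gamma,C$. Its typical running time is therefore exponential in the length of the coefficients, although the same problems are solvable in polynomial time. For $m=2$, more than $\gamma q^{1/4}$ rounds are needed under every rule for choosing source rows among the objective and the original variables. For $m\ge3$ a similar estimate is proved under a bound on the coefficients of the cuts.

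**1.** Early cutting-plane codes often failed on small, ordinary problems. This led Finkelstein [1] to construct problems on which Gomory's all-integer algorithm is exponentially slow, however its source rows are chosen. Bad examples for Gomory's first, or fractional, algorithm [2] were given by Jeroslow and Kortanek [3]. Recently Lee [4] gave a family that is exponential for every fixed ordering of the variables.

Constructed examples do not show whether slow convergence is typical. The simplex method also has exponential examples, yet it is polynomial on average [5]. The average-case estimates for Gomory's algorithms that I know of are upper bounds; see the survey [6]. Balas, Fischetti and Zanette [7] showed experimentally that the lexicographic fractional algorithm behaves like an enumeration, with the objective value at the top level.

Here we prove that the fractional algorithm is slow on most problems of a natural class, an integer version of the random knapsack model of Dyer and Frieze [8]. In their model branch-and-bound is polynomial [9]. We determine the typical number of cuts up to a polynomial factor in $n$ (Theorems 1 and 3). Following [1], we also treat arbitrary rules for choosing the source row (Theorem 2). The all-integer algorithm itself is not considered.

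**2.** The problem is

$$x_0=\sum_{j=1}^n c_jx_j\to\max,\tag{1}$$

$$s_i=b_i-\sum_{j=1}^n a_{ij}x_j\ge0,\qquad i=1,\dots,m,\tag{2}$$

$$0\le x_j\le1,\quad x_j\text{ integer},\qquad j=1,\dots,n.\tag{3}$$

Let $z^*$ be the optimal value of its linear relaxation. Fix $m\ge2$ and numbers $\beta_1,\beta_2$ with

$$\tfrac16<\beta_1<\beta_2<\tfrac18+\tfrac34\beta_1.\tag{4}$$

The interval $[1/5,1/4]$ qualifies, as does any sufficiently short interval around a point of $(1/6,1/2)$.

The class $\mathcal K(n,q)$ consists of the problems with $a_{ij},c_j\in\{1,\dots,q\}$ and integers $b_i\in[\beta_1nq,\beta_2nq]$. All of them are solvable. Probabilities refer to the uniform distribution on this class. **We assume $q\ge n^2$ throughout.** Constants may depend on $m,\beta_1,\beta_2$.

**3.** A *constraint* is an affine function with integer coefficients that is required to be nonnegative. A *tableau* is specified by $n$ constraints $t_1,\dots,t_n$ with independent gradients, called *nonbasic*. They vanish together at a point $\bar x$. The *row* of an affine function $g$ is the identity

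$$g=g(\bar x)-\sum_l\alpha_lt_l.$$

The tableau is *optimal* if $\bar x$ is feasible and all $\alpha_l\ge0$ in the row of $x_0$. If $g$ has integer coefficients and $g(\bar x)\notin\mathbb Z$, its row generates the fractional cut

$$t'=\sum_l\{\alpha_l\}t_l-\{g(\bar x)\}=\lfloor g(\bar x)\rfloor-g-\sum_l\lfloor\alpha_l\rfloor t_l\ \ge0.\tag{5}$$

A *process* proceeds in rounds. In each round it takes an optimal tableau of the relaxation supplemented by any selection of the earlier cuts. It stops if $\bar x$ is integer. Otherwise it generates one or more cuts (5) from this tableau. We count the rounds in which cuts are generated, and consider two kinds of process.

A *lexicographic process* generates one cut per round and keeps that cut for the next round. Before each round it may reorder $x_1,\dots,x_n$ and replace any $x_j$ by $1-x_j$, obtaining a list $\ell_1,\dots,\ell_n$. Its tableau must have lexicographically positive columns in the rows $x_0,\ell_1,\dots,\ell_n$. The source of the cut is the first of these rows with a noninteger value. Gomory's first algorithm is the case in which $\ell_j=x_j$ throughout and the lexicographic dual simplex method is used for reoptimization.

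A *$G_1$-process* may use any optimal tableau and any set of noninteger rows among $x_0,x_1,\dots,x_n$. Its choices may depend on the problem in any way. Rows of slack variables are not used as sources.

**4. Theorem 1 (main).** *For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-\varepsilon$. Every lexicographic process makes more than $\gamma q/n$ cuts. As long as $2r+1\le\gamma q/n$, the value of its linear program after $2r+1$ cuts is exactly $\lfloor z^*\rfloor-r$.*

**Theorem 2.** *For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$ and any given $H\ge1$, each of the following holds with probability at least $1-\varepsilon$.*

*(i) If $m=2$, every $G_1$-process makes more than $\gamma q^{1/4}$ rounds.*

*(ii) For any $m\ge2$, every $G_1$-process whose cuts have coefficients of $x_1,\dots,x_n$ at most $Hq$ in absolute value makes more than $\gamma q^{1/(m+2)}H^{-m}$ rounds.*

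**Theorem 3.** *For every $\varepsilon>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-\varepsilon$. Gomory's first algorithm makes at most $qn^C$ cuts, and the problem can be solved in time polynomial in $n$ and $\log q$ by examining at most $n^C$ points.*

The lower estimates are proved in stages. Lemma 1 shows that cuts which stay on the scale of the original constraints make little progress. Lemmas 2 and 3 show that only such cuts arise if the optimal tableau of the relaxation is in general position. Lemmas 4 and 5 show that it usually is.

**5.** Take a tableau of the relaxation that is lexicographically optimal for the order $x_0,x_1,\dots,x_n$, and let $x^*$ be its point. Its nonbasic constraints are $k$ slacks $s_i$, $i\in I$, together with one bound $u_j\in\{x_j,1-x_j\}$ for each $j$ outside a $k$-element set $F$.

Write $s=(s_i)_{i\in I}$, $A_j=(a_{ij})_{i\in I}$ and $B=(a_{ij})_{i\in I,\,j\in F}$. In the coordinates $(s,u)$,

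$$x_0=z^*-y\cdot s-\sum_{j\notin F}d_ju_j,\qquad x_F=x_F^*-B^{-1}\Big(s+\sum_{j\notin F}\pm A_ju_j\Big),\tag{6}$$

where $y=c_FB^{-1}\ge0$ and $d_j=|c_j-y\cdot A_j|$. Let $\Pi$ be the affine subspace $u=0$.

For $0<\delta<1/2$, call the problem *$\delta$-regular* if:

- (a) $k\ge2$, and $\delta\le y_i\le1-\delta$ for $i\in I$;
- (b) the entries of $B$ and $c_F$ are at least $\delta q$, and those of $B^{-1}$ are at most $1/(\delta q)$ in absolute value;
- (c) $d_j\ge\delta q/n$ for $j\notin F$;
- (d) $\delta\le x_p^*\le1-\delta$ for $p\in F$, and $s_i(x^*)\ge\delta q$ for $i\notin I$;
- (e) $z^*$ is not an integer.

Every affine function has a unique expression $t=v\cdot s+w\cdot u-\kappa$. Its *weight* is $\omega(t)=\sum_iv_i$. Put $\gamma_1=\delta^4/(4m^3)$ and $C_1=m/\delta^3$.

**Lemma 1.** *Let the problem be $\delta$-regular and let $0\le r\le\gamma_1q/n$. Suppose that every cut of the first $r$ rounds of a process has weight at least $\delta$. Then these cuts have $v\ge0$. The nonbasic constraints of round $r+1$ are all the $u_j$ and $k$ further constraints $t_1,\dots,t_k$, each a cut or a slack $s_i$ with $i\in I$. Moreover,*

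$$0<\bar x_p<1,\qquad|\bar x_p-x_p^*|\le C_1r/q\qquad(p\in F).\tag{7}$$

*In particular, the process does not stop at this round.*

*Proof.* We prove simultaneously, by induction on $r$, that the cuts of the first $r$ rounds satisfy

$$v\ge0,\qquad w_j\le\frac r\delta\,\omega(t),\qquad\kappa\le\frac r\delta\,\omega(t).\tag{8}$$

The slacks $s_i$, $i\in I$, satisfy (8) trivially.

Assume (8), put $\Delta=mr/\delta$, and consider the simplex

$$Q=\{s\ge0,\ u\ge0,\ y\cdot s+d\cdot u\le\Delta\}.$$

On $Q$ we have $\sum s_i\le\Delta/\delta$ and $\sum u_j\le n\Delta/(\delta q)$. By (6) and (b),

$$|x-x^*|_1\le\frac{3m^2n\Delta}{\delta^2q}<\delta\qquad(x\in Q).\tag{9}$$

By (d), every original constraint other than the $u_j$ and the $s_i$, $i\in I$, is strictly positive on $Q$.

The point with $u=0$ and $s_i=r/\delta$ for all $i\in I$ lies in $Q$, and by (8) it satisfies every cut. It is therefore feasible. Hence the optimal point $\bar x$ also lies in $Q$, and only the $u_j$, the $s_i$ with $i\in I$, and cuts can be nonbasic.

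Write the objective row as

$$x_0=\bar x_0-\sum_l\lambda_lt_l-\sum_j\mu_ju_j,$$

where the $t_l$ are the nonbasic slacks and cuts, and $\mu_j=0$ if $u_j$ is not nonbasic. Comparing coefficients of $s$ with (6) gives

$$y=\sum_l\lambda_lv(t_l),\tag{10}$$

so $\sum_l\lambda_l\omega(t_l)\le m$. Comparing coefficients of $u_j$ and using (8) gives $\mu_j\ge d_j-\Delta>0$. Thus all $u_j$ are nonbasic, and $\bar x\in\Pi$. Now (6) gives $|\bar x_p-x_p^*|\le\Delta/(\delta^2q)$. Together with (9) and (d), this proves (7).

By (5), a new cut has the form $t'=\sum f_lt_l+\sum f'_ju_j-f_0$, where $f_l,f'_j,f_0\in[0,1)$. Hence $v(t')\ge0$ and $\omega(t')=\sum f_l\omega(t_l)$. Both $w_j(t')$ and $\kappa(t')$ are at most $(r/\delta)\omega(t')+1$. If $\omega(t')\ge\delta$, this gives (8) for $r+1$. ∎

Since the $u_j$ vanish on $\Pi$, the coefficients of $t_1,\dots,t_k$ in any row can be computed on $\Pi$. By (5), these coefficients and the value of the row determine the restriction of the new cut to $\Pi$. In the next two lemmas all functions are restricted to $\Pi$.

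**6. Lemma 2.** *Let the problem be $\delta$-regular and let $q>m/\delta^2$. Put $K_0=\lfloor z^*\rfloor$. On $\Pi$, the first $\lfloor\gamma_1q/n\rfloor+1$ cuts of any lexicographic process are*

$$Z_{K_0},\ Y_{K_0},\ Z_{K_0-1},\ Y_{K_0-1},\ \dots,$$

*where*

$$Z_K=K-x_0,\qquad Y_K=K-x_0-\ell.$$

*Here $\ell$ is $x_p$ or $1-x_p$ for some $p\in F$, and may depend on $K$. Each of the first $\lfloor\gamma_1q/n\rfloor$ cuts is nonbasic in the round that follows it.*

*Proof.* On $\Pi$ we have $\ell=\ell(x^*)-e\cdot s$, where $\pm e$ is a row of $B^{-1}$. Since $k\ge2$, the nonzero vector $e$ is orthogonal to a column of $B$, and that column is positive. Therefore **$e$ has both a positive and a negative entry.**

The weight of $Z_K$ is $\sum y_i\ge2\delta$. The weight of $Y_K$ is $\sum(y_i+e_i)\ge2\delta-m/(\delta q)>\delta$. So Lemma 1 applies as long as the stated pattern lasts.

In the first round the source is $x_0$, by (e). Since $0<y_i<1$, the cut is $Z_{K_0}$.

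Suppose the pattern has held for $r$ rounds, where $1\le r\le\gamma_1q/n$. Wherever $0<x_p<1$ for all $p\in F$, we have $Z_K>Y_K>Z_{K-1}$. This applies at both $\bar x$ and $x^*$. The latest cut is nonnegative at $\bar x$, so every older cut is positive there. Also $\bar x\ne x^*$, because $Z_{K_0}$, and hence the latest cut, is negative at $x^*$. It follows that $t_1,\dots,t_k$ are the latest cut and all the slacks $s_i$, $i\in I$, except one, say $s_l$.

*If the latest cut is $Z_K$,* then $\bar x_0=K$. The variables outside $F$ are also integer at $\bar x$. The source is therefore the first member $\ell$ of the list that comes from $F$. Its row is

$$\ell=\ell(\bar x)-\frac{e_l}{y_l}Z_K-\sum_{i\ne l}\Big(e_i-y_i\frac{e_l}{y_l}\Big)s_i.$$

The columns of these $s_i$ are zero in all preceding rows. By lexicographic positivity, the coefficients in parentheses are nonnegative. Thus $l$ minimizes $e_i/y_i$, and so $e_l<0$.

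The coefficients of $Z_K$ and the $s_i$ are at most $2/(\delta^2q)<1$ in absolute value. The integer parts in (5) are therefore $-1$ for $Z_K$ and $0$ for each $s_i$. Since $\lfloor\ell(\bar x)\rfloor=0$, the cut is $Z_K-\ell=Y_K$.

*If the latest cut is $Y_K$,* then $\bar x_0=K-\ell(\bar x)$ lies in $(K-1,K)$, so the source is $x_0$. Equation (10) becomes

$$y_i=\lambda(y_i+e_i)+\lambda_i\qquad(i\in I),$$

with $\lambda,\lambda_i\ge0$ and $\lambda_l=0$. Choosing $i$ with $e_i>0$ shows that $\lambda<1$. Since $y+e>0$, we also have $\lambda_i\le y_i<1$. All these coefficients have integer part zero, and the cut is $Z_{K-1}$. ∎

**7.** Under an arbitrary rule several cuts may be nonbasic at once, and they may be nearly dependent. We exclude this by two arithmetic conditions. Let $T,h\ge1$ satisfy

$$Th^m\le\gamma_2q^{1/(m+2)},\tag{11}$$

where $\gamma_2$ is sufficiently small in terms of $m$ and $\delta$. Put $W=mTh^m$. The conditions are:

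- (f) $|D_0+D\cdot y|\ge\delta h^{-m(m+1)}$ for every nonzero $(D_0,D)\in\mathbb Z^{k+1}$ with entries at most $h^m$ in absolute value;
- (g) $\operatorname{dist}(\zeta\cdot x_F^*,\mathbb Z)>C_1WT/q$ for every nonzero $\zeta\in\mathbb Z^k$ with $|\zeta|_1\le W$.

Let $B_i$ denote the rows of $B$. Call a constraint *$r$-simple* if on $\Pi$ it can be written as

$$t=K-\psi\cdot x_F,\qquad\psi=\nu_0c_F+\sum_{i\in I}\nu_iB_i+\xi,\tag{12}$$

where $K$ is an integer, $\nu\ne0$ and $\xi$ are nonnegative integer vectors, and $|\xi|_1\le r|\nu|_1$. The *height* of this representation is $|\nu|_1$. The vector $\psi$ is strictly positive. Each $s_i$, $i\in I$, is $0$-simple of height 1.

**Lemma 3.** *Let the problem be $\delta$-regular and satisfy (f) and (g), and let $r\le T$. Suppose that the cuts of the first $r$ rounds of a $G_1$-process are $r$-simple of height at most $h$. Then the process does not stop at round $r+1$, and the cuts of that round are $(r+1)$-simple of height at most $(k-1)h$.*

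*Proof.* Put $\theta=Th/(\delta q)$. For small $\gamma_2$, (11) and $q\ge n^2$ give $\theta\le\delta/m$ and $T\le\gamma_1q/n$. For each slack $s_i$, $i\in I$, and each earlier cut, (12) gives

$$v(t)=(\nu_i)_{i\in I}+\nu_0y+\xi B^{-1},\qquad|\xi B^{-1}|_\infty\le\theta.\tag{13}$$

Hence $\omega(t)\ge2\delta-m\theta\ge\delta$, and Lemma 1 applies. Let $M$ be the $k\times(k+1)$ matrix whose rows are the vectors $\nu$ of the nonbasic constraints $t_1,\dots,t_k$.

*The matrix $M$ has rank $k$.* Otherwise Cramer's rule gives a nonzero integer vector $\pi$ with $\pi M=0$, whose nonzero entries are, up to sign, minors of $M$ of order less than $k$. By Hadamard's inequality, $|\pi|_\infty\le h^{m-1}$. Then

$$\sum_l\pi_lt_l=K'-\zeta\cdot x_F,\qquad K'\in\mathbb Z,\quad\zeta=\sum_l\pi_l\xi(t_l),\quad|\zeta|_1\le W.$$

The gradients of the $t_l$ on $\Pi$ are independent, so $\zeta\ne0$. Evaluating at $\bar x$ gives $\zeta\cdot\bar x_F=K'$. By (7), this contradicts (g).

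*The source $x_p$, $p\in F$.* Let $V$ be the $k\times k$ matrix whose rows are the vectors (13) for $t_1,\dots,t_k$, with the terms $\xi B^{-1}$ omitted. By the Cauchy–Binet formula, $\det V=D_0+D\cdot y$, where $D_0$ and the entries of $D$ are, up to sign, the maximal minors of $M$. These are not all zero and are at most $h^m$ in absolute value, so (f) applies.

The cofactors of $V$ are at most $(mh)^{m-1}$ in absolute value. Thus every row vector $\alpha$ satisfies

$$|\alpha|_1\le\Gamma|\alpha V|_\infty,\qquad\Gamma=m^2(mh)^{m-1}h^{m(m+1)}/\delta.$$

Let $\alpha$ consist of the coefficients of $t_1,\dots,t_k$ in the row of $x_p$. Then $\sum\alpha_lv(t_l)$ is a row of $B^{-1}$. By (b) and (13), $|\alpha V|_\infty\le\theta(1+|\alpha|_1)$. For small $\gamma_2$, (11) gives

$$\Gamma\theta=\frac{m^{m+1}Th^{m(m+2)}}{\delta^2q}<\frac12.$$

Consequently $|\alpha|_1<1$.

Moreover, $\sum\alpha_l\psi(t_l)$ is the $p$-th unit vector. The $\psi(t_l)$ are positive and $k\ge2$, so $\alpha$ has entries of both signs. By (5) and (7), the cut is

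$$t'=\sum_{l:\ \alpha_l<0}t_l-x_p,$$

and the sum has between 1 and $k-1$ terms. This cut is $(r+1)$-simple of height at most $(k-1)h$.

*The source $x_0$.* We show that each coefficient $\lambda_l\ge0$ of this row is less than 1.

If $t_l$ has $\nu_i\ge1$ for some $i\in I$, then (10) and (13) give $1-\delta\ge y_i\ge\lambda_l(1-\theta)$. Hence $\lambda_l<1$.

Otherwise $\nu_0\ge1$, so $\psi(t_l)\ge c_F$ coordinatewise. We have $c_F=\sum_j\lambda_j\psi(t_j)$. Thus $\lambda_l\ge1$ would force $\lambda_l=1$ and $\psi(t_l)=c_F$. Then $t_l(\bar x)=0$ would make $\bar x_0$ an integer, and $x_0$ could not be a source.

The cut is therefore $\lfloor\bar x_0\rfloor-x_0$, which is $0$-simple of height 1. There are no other sources, since the variables outside $F$ are integer at $\bar x$. ∎

**8.** We turn to the probabilities. The optimal pair $(I,F)$ depends on all the data. The next lemma allows us to treat it as fixed, at the cost of a constant factor.

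Fix $I,F$, and fix $A,c$ so that $B$ is nonsingular. These determine $y$ and the $d_j$. They also determine the bounds $u_j$: passing to the opposite bound reverses the sign of its column, and only one sign is lexicographically positive. Hence

$$b_I=b^0+Bx_F^*,\tag{14}$$

where the integer vector $b^0$ depends only on $A,c,I,F$.

Let $\mathbf P_{I,F}$ be the distribution in which $A$, $c$ and the $b_i$ with $i\notin I$ are drawn as before, while $b_I-b^0$ is independent of them and uniform on $\{0,\dots,mq\}^k$. Under this distribution, define $x_F^*$ by (14).

**Lemma 4.** *There is a constant $C_0$ such that, for any property $E$ of $(A,c,b,I,F)$, the probability that $E$ holds for the optimal pair is at most*

$$C_0\max_{I,F}\mathbf P_{I,F}\big(\det B\ne0,\ x_F^*\in[0,1]^k,\ E\big).$$

*Proof.* If $(I,F)$ is optimal, (14) places $b_I-b^0$ in $\{0,\dots,mq\}^k$. Under the original distribution, each $b_i$ takes $L$ equally likely values, where $L$ has order $nq$. The contribution of this pair is therefore at most $((mq+1)/L)^k=O(n^{-k})$ times the displayed probability. For each $k\le m$ there are at most $2^mn^k$ pairs. ∎

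**Lemma 5.** *For every $\varepsilon>0$ there are $\delta,\gamma_2>0$ and $n_0$ such that, for $n\ge n_0$, the problem is $\delta$-regular with probability at least $1-\varepsilon$. For any given $T,h\ge1$ satisfying (11), the same probability bound holds with (f) and (g) included.*

*Proof.* By (4), there is $y^\circ\in(0,1)$ with

$$\tfrac12-\tfrac{y^\circ}3<\beta_1,\qquad\tfrac12-\tfrac{y^\circ}4>\beta_2.$$

For $i\ne i'$, the law of large numbers gives, in probability,

$$\frac1{nq}\sum_{j:\ c_j\ge y^\circ a_{ij}}a_{ij}\to\frac12-\frac{y^\circ}3,\qquad\frac1{nq}\sum_{j:\ c_j>y^\circ a_{ij}}a_{i'j}\to\frac12-\frac{y^\circ}4.$$

Suppose $y_i\ge y^\circ$ for some $i\in I$. Then $x_j^*>0$ requires $c_j\ge y^\circ a_{ij}$, and the first limit contradicts $s_i(x^*)=0$. So, with probability tending to 1, all $y_i<y^\circ$.

If in addition $I\subseteq\{i\}$, then $x_j^*=1$ whenever $c_j>y^\circ a_{ij}$. The second limit then contradicts $s_{i'}(x^*)\ge0$. Taking $\delta\le1-y^\circ$, we obtain $k\ge2$ and the upper bound in (a).

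For the remaining conditions we use Lemma 4 and work under $\mathbf P_{I,F}$.

*The lower bound in (a), and (f).* For a nonzero integer vector $D$, some entry of $B^{-1}D$ has absolute value at least $1/(mq)$. Varying the corresponding entry of $c_F$ shows that

$$\mathbf P_{I,F}(|D_0+D\cdot y|<\eta)\le2m\eta+1/q.$$

In particular, $|y_i|<\delta$ has probability at most $2m\delta+1/q$. Summing over the at most $(3h^m)^{m+1}$ vectors in (f), and using (11), shows that (f) fails with probability $O(\delta)+o(1)$.

*Condition (b).* An entry of $B$ or $c_F$ is below $\delta q$ with probability $O(\delta)$. The bound on $B^{-1}$ can fail only if $|\det(B/q)|<m!\,\delta$. As $q\to\infty$, this determinant converges in distribution to a variable with no atom at zero. So the failure probability is small for small $\delta$ and large $q$.

*Condition (c).* Given $A$ and $c_F$, each $c_j$ with $j\notin F$ is uniform. The failure probability is at most $2\delta+n/q$.

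*Conditions (d) and (g).* For $i\notin I$, the event $0\le s_i(x^*)<\delta q$ has probability $O(1/n)$.

Now fix $A,c$ satisfying (b). For $X\subseteq[0,1]^k$, let $X^+$ be its neighbourhood of radius $m/(\delta q)$ in the maximum norm. The unit cubes centred at the integer points of $BX$ lie in $BX^+$, and $|\det B|\le(mq)^k$. Hence the conditional probability that $x_F^*\in X$ is at most $\operatorname{vol}X^+$.

For the first part of (d), this gives a failure probability $O(\delta)+o(1)$. For (g), note that $\zeta\cdot x$ is uniform modulo 1 on a unit cube. Each $\zeta$ therefore contributes $O_\delta(WT/q)$. There are at most $(2W+1)^m$ such vectors, so by (11) the total is

$$O_\delta(W^{m+1}T/q)=O_\delta(\gamma_2^{m+2}).$$

*Condition (e).* Fix $i\in I$. The number $y_i$ takes any given value with probability at most $1/q$. Thus it is a fraction in $(0,1)$ with denominator at most $1/\delta$ with probability at most $1/(\delta^2q)$.

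By (14), $z^*\equiv y\cdot(b_I-b^0)\pmod1$. If the reduced denominator of $y_i$ exceeds $1/\delta$, then varying $b_i$ shows that $z^*$ is an integer with probability at most $\delta+1/q$.

It remains to choose $\delta$ small, then $\gamma_2$ small, and then $n_0$ large. ∎

**9.** *Proof of Theorem 1.* Apply Lemmas 5 and 2, with $\gamma=\gamma_1$. On $\Pi$, cut number $2r+1$ is $Z_{K_0-r}$. It is nonbasic in the next round, where $\bar x\in\Pi$. Hence $\bar x_0=K_0-r$. ∎

*Proof of Theorem 2.* Take $h=1$ in case (i) and $h=H/\delta$ in case (ii). Put $T=\gamma_2q^{1/(m+2)}h^{-m}$. If $T<1$, it suffices that $x^*$ is the unique optimum of the relaxation and is not integer, which follows from regularity.

Otherwise apply Lemma 5, and then Lemma 3 by induction on $r\le T$. We need only check that the heights remain at most $h$. In case (i), $k=2$, so this is part of Lemma 3. In case (ii), (b) and (12) show that a cut of height $h'$ has a coefficient of absolute value at least $h'\delta q$. Thus $h'\le H/\delta$. ∎

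**10.** The upper estimate combines Gomory's finiteness argument [2], used for counting cuts in [10], with the enumeration of points of small reduced cost in [8, 9].

We use the following theorem of Dyer and Frieze [8], quoted as Theorem 2 in [9]. Fix $m$ and $\beta\in(0,1/2)^m$. Consider (1)–(3) with independent coefficients $a'_{ij},c'_j$ uniform on $[0,1]$ and right-hand side $\beta n$. For every $\varepsilon>0$ there is $C$ such that, for all large $n$, the linear and integer optima differ by at most $C\log^2n/n$ with probability at least $1-\varepsilon$.

By Fatou's lemma and dominated convergence, the same statement holds when $\beta$ is itself uniform on $[\beta_1,\beta_2]^m$.

*Proof of Theorem 3.* Couple this real problem with ours by putting $a_{ij}=\lceil qa'_{ij}\rceil$, $c_j=\lceil qc'_j\rceil$ and, coordinatewise, $b=\lceil\beta nq\rceil+n$. The resulting distribution differs from ours by $O(1/q)$ in total variation.

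Every 0–1 solution of the real problem is feasible for ours, with at least $q$ times its value. Conversely, if $x$ is feasible for our relaxation, then $x/(1+12/q)$ is feasible for the real relaxation. Our integrality gap is therefore at most $q$ times the real gap plus $13n$. Since $q\ge n^2$, with probability at least $1-\varepsilon/2$ it is at most

$$G=C_2q\log^2n/n$$

for a constant $C_2$.

Let $S$ be the set of 0–1 points with $\sum_{j\notin F}d_ju_j\le G$, and put $\tau=n/(q\log n)$. Then

$$|S|\le2^m\exp(\tau G)\prod_{j\notin F}\big(1+\exp(-\tau d_j)\big).$$

For fixed $I,F,A,c_F$, the $d_j$ are independent, and the mean of $\exp(-\tau d_j)$ is at most $2(1+1/\tau)/q$. Thus the mean of $|S|$ is $O(n^{C_2+2})$. By Markov's inequality and Lemma 4, the optimal pair has $|S|\le n^{C_2+3}$ with probability tending to 1.

By (6), $S$ contains an optimal integer point. The condition defining $S$ is preserved when any $u_j$ is decreased, so depth-first search lists $S$ in polynomial time. This proves the second assertion.

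In Gomory's first algorithm the points $\bar x$ decrease lexicographically. After a cut from row $p$, the vector $(x_0,\dots,x_p)$ is lexicographically at most

$$(\bar x_0,\dots,\bar x_{p-1},\lfloor\bar x_p\rfloor);$$

see [2]. Hence this tuple never occurs for two different cuts.

Its first entry takes at most $G+1$ values. For $p\ge1$, its last entry is 0. By (6), its entries $\bar x_1,\dots,\bar x_{p-1}$ form an initial segment of a point of $S$. The number of cuts is therefore at most $(n+1)(G+1)|S|\le qn^C$. ∎

**11.** For example, take $q=2^n$, so that a problem is written with $O(n^2)$ bits. On all but an $\varepsilon$-fraction of the class, Gomory's first algorithm then makes $2^nn^{\pm O(1)}$ cuts, while a simple enumeration finds the optimum in polynomial time.

The proof also separates fractional cuts from mixed-integer cuts on typical problems. In a regular problem, every point of the cone $s,u\ge0$ with $x_p\in\{0,1\}$, $p\in F$, is at distance at least $\delta$ from $x^*$. The estimate used in (9) shows that its objective value is below $z^*$ by at least $\delta^3q/(3m^2n)$. Gomory's mixed-integer cut from the row of $x_p$ is at least as strong as the cut through the points where the edges of this cone meet $x_p=0$ or $x_p=1$. One such cut therefore lowers the bound by at least a constant times $q/n$. By Theorem 1, a lexicographic process needs at least a constant times $q/n$ fractional cuts to do the same.

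The arguments do not cover $m=1$ or arbitrary rules that use slack rows. Whether the coefficient bound in Theorem 2(ii) can be removed for $m\ge3$ remains open.
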